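# ON THE DUALITY BETWEEN ADVANTAGES IN GROWTH RATE AND UNIQUE INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose two investors bet on a random outcome $X$, one with side information $Y$ and the other with side information $Z$. The alphabets are standard Borel, and neither signal need contain the other. We prove that the supremum of the advantage $W(X|Y)-W(X|Z)$ in maximum growth exponent, over all markets with finitely many stocks and bounded log-returns, is the minimum of $I(X;\hat Y|Z)$ over all $\hat Y$ such that $(X,\hat Y)$ has the law of $(X,Y)$. This minimum is the unique information of Bertschinger, Rauh, Olbrich, Jost and Ay, and the identity is an exact quantitative form of Blackwell's theorem. If signals arrive over time and returns may depend on the history of holdings, the identity holds with a directed information term added.

For stationary processes with finite alphabets we prove the corresponding identity for rates. We then determine which assignments of growth rates to observers can be produced by a sequence of markets with increasing horizons. For finitely or countably many ergodic observers of one source, the pairwise bounds are the only constraints. For memoryless observers the Barron–Cover inequality is the only constraint. Hence every splitting of mutual information into two nonnegative terms that obey data processing is a limit of Algoet's decomposition by polar families. For all stationary observers at once, the only further requirement is that the assignment be affine and of Baire class one.

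Key words: value of side information, log-optimum investment, polar families, unique information, comparison of experiments, directed information, stationary joinings.

## I. INTRODUCTION

Consider a market with finitely many stocks, in which a unit placed in stock $s$ returns $\gamma(X|s)$ units once a random outcome $X$ is revealed. We always take $\log\gamma$ to be bounded. The returns of all portfolios form a convex family $\mathcal Q$. An investor who sees side information $Y$ before choosing a portfolio can reach the growth exponent

$$W_\gamma(X|Y)=\sup_{B(s|y)}E\Big\{\log\sum_s\gamma(X|s)B(s|Y)\Big\}.$$

The value of $Y$ in this market is $W_{\mathcal Q}(X;Y)=W_\gamma(X|Y)-W_\gamma(X)$.

Kelly [10] found that in a horse race the value of $Y$ is the mutual information $I(X;Y)$. Barron and Cover [2] showed that it is never larger in a stock market. Algoet [1, Section VI] identified the deficit as the value of the same information for selections in the polar family $\mathcal M$, which consists of the measures $m$ with $\int q\,dm\le 1$ for all $q\in\mathcal Q$:

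$$I(X;Y)=W_{\mathcal Q}(X;Y)+W_{\mathcal M}(X;Y).\tag{1}$$

Neither term can grow when information is discarded. So if $Z$ is a function of $Y$ and $I(X;Y)$ is finite, then

$$0\le W_\gamma(X|Y)-W_\gamma(X|Z)\le I(X;Y)-I(X;Z).\tag{2}$$

We call (2) the Barron–Cover inequality.

Two questions remain. Rival investors usually know different things, so that (2) does not apply to them. By how much can one outgrow the other? And is (2) the whole relation between information and growth, or are there further laws?

Our answer to the first question is the minimax formula

$$\sup_\gamma\,[W_\gamma(X|Y)-W_\gamma(X|Z)]=\min_{\hat Y:\ (X,\hat Y)\sim(X,Y)}I(X;\hat Y|Z).\tag{3}$$

The right side was introduced by Bertschinger, Rauh, Olbrich, Jost and Ay [3] as the *unique information* of $Y$ with respect to $Z$. Their aim was to complete the decomposition of information proposed by Williams and Beer [24]. It vanishes exactly when $Z$ is at least as informative as $Y$ in the sense of Blackwell [4].

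Venkatesh, Gurushankar and Schamberg [22] point out that this argument gives no meaning to a nonzero amount of unique information. They bound differences in risk by a function of it, and note that the bound may be loose. Unique information has also been related to bounds on secret key rates [19] and on the gain from cooperation in broadcast channels [21]. The preprint [6] meets the same minimum as the gain that can be guaranteed to an investor who combines two records of unknown linkage. In (3), each investor sees a single signal, and it is the market that varies. The formula does for growth exponents what Le Cam's deficiency [11] does for bounded losses.

We prove (3) for markets with $n$ periods, where the cost of a copy $\hat Y$ becomes

$$I(X;\hat Y^n|Z^n)+\sum_{t=2}^n I(\hat Y^{t-1};Z_t|Z^{t-1}).$$

The first term charges for what the rival never learns. The second is a directed information in the sense of Massey [15], and charges for what the rival learns too late. Permuter, Kim and Weissman [17] used directed information to bound the gain from additional causal side information in a market without frictions. Our formula allows frictions and incomparable signals, and it is an equality.

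For finite alphabets and long horizons, our answer to the second question is that there are no further laws. Numbers $w_1,\dots,w_k$ are the limiting growth rates of $k$ ergodic observers in some sequence of markets if and only if each difference $w_i-w_j$ is at most the corresponding unique information rate. For a memoryless source, every function of the observation channel that satisfies (2) is a limiting growth rate. Kalton [9] proved a single-letter precursor in the language of Köthe spaces. On a finite alphabet his result says that the functionals $W_{\mathcal Q}(P)$ are the convex functions $\Phi(P)$ for which $-H(P)-\Phi(P)$ is also convex. Our converses do not assume that the value of a signal is an average of some function of the posterior.

Section II defines markets and gives a variational formula for their growth exponents. Section III proves the minimax formula and draws its first consequences. Section IV constructs polar pairs for stationary processes and passes to rates. Section V contains the converses.

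## II. MARKETS AND TEST CHANNELS

All random variables take values in standard Borel spaces, and logarithms are natural. We write $Z^t=(Z_1,\dots,Z_t)$. In this section and the next, $n$ is fixed and $Y,Z,S$ stand for $Y^n,Z^n,S^n$.

### A. Markets with several periods

An *$n$-period market* consists of a finite set $\mathcal S$ of options and a measurable function $\gamma(x|s)$, $s\in\mathcal S^n$, with bounded logarithm. Money that is held successively in the options $s_1,\dots,s_n$ is multiplied overall by $\gamma(X|s)$. The case $n=1$ is the market of the Introduction.

An ordinary stock market with price relatives $x_t(s_t)$ has $\gamma=\prod_t x_t(s_t)$. Proportional transaction costs contribute factors that depend on $(s_{t-1},s_t)$. Longer memory describes contracts such as term deposits.

The investor receives $Z_t$ at the start of period $t$. Anything known about $X$, including past prices, is counted as part of the signal. Money with history $s^{t-1}$ is then divided in proportions $B_t(s_t|s^{t-1},Z^t)$. The *strategy* and its final wealth are

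$$B(s|z)=\prod_{t=1}^nB_t(s_t|s^{t-1},z^t),\qquad q^B(x,z)=\sum_s\gamma(x|s)B(s|z).\tag{4}$$

We put $W_\gamma(X|Z)=\sup_BE\{\log q^B(X,Z)\}$.

A transition kernel $B(s|z)$ is a strategy if and only if, for each $t$, the marginal of $s^t$ depends on $z$ only through $z^t$. Strategies therefore form a convex set, and the composition of two strategies is a strategy.

### B. A variational formula

For any sequence $S$ that is jointly distributed with $(X,Z)$, define

$$J(S|Z)=I(X;S|Z)+\sum_{t=2}^nI(S^{t-1};Z_t|Z^{t-1}).\tag{5}$$

This cost cannot increase when each $S_t$ is replaced by a function of $S_t$. If $S$ takes finitely many values, a telescoping sum gives

$$J(S|Z)=\sum_{t=1}^nH(S_t|S^{t-1},Z^t)-H(S|X,Z).\tag{6}$$

Such an $S$ is specified by a *test channel* $F(s|x,z)$. For a fixed finite alphabet, the test channels form a closed, bounded and convex subset $\mathcal F$ of a Hilbert space of square integrable functions of $(X,Z)$. Thus $\mathcal F$ is weakly compact.

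**Lemma 1.** *The cost $J(S|Z)$ is convex and weakly lower semicontinuous on $\mathcal F$, and*

$$W_\gamma(X|Z)=\max_{F\in\mathcal F}\,[E\{\log\gamma(X|S)\}-J(S|Z)].\tag{7}$$

**Proof:** For a test channel $F$ and a strategy $B$, let

$$K(F,B)=E\Big\{\log\frac{F(S|X,Z)}{B(S|Z)}\Big\}.$$

For fixed $F$, this is minimized by taking $B_t$ to be the conditional law of $S_t$ given $(S^{t-1},Z^t)$. The minimum is $J(S|Z)$ by (6). Since $K$ is jointly convex and the strategies form a convex set, $J$ is convex.

By (6), $J$ is a finite signed sum of terms $E\{p\log p\}$, where each $p$ is a conditional expectation of a sum of components of $F$. So $J$ is continuous in norm. Being convex, it is weakly lower semicontinuous.

For fixed $B$, Jensen's inequality gives

$$E\{\log\gamma(X|S)\}-K(F,B)\le E\{\log q^B(X,Z)\},$$

with equality when $F=\gamma B/q^B$. Maximizing the left side over $F$ and $B$ in the two possible orders proves (7). The maximum is attained by compactness. ∎

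For one period without side information, (7) is formula (25) of [1], a form of the Lagrange dual in rate-distortion theory. A sequential version appears in the theory of rational inattention [20].

We shall use Fan's minimax theorem [7] in the following form. Suppose a real function $L(u,v)$ is convex and lower semicontinuous in $u$ on a compact convex set, and concave in $v$ on a convex set. Then $\min_u\sup_vL=\sup_v\min_uL$.

## III. THE LARGEST ADVANTAGE OF ONE OBSERVER OVER ANOTHER

### A. The minimax property

Call $\hat Y$ a *copy* of $Y$ if it is jointly distributed with $(X,Z)$ and $(X,\hat Y)$ has the law of $(X,Y)$. Copies exist, since one can be drawn from the conditional law of $Y$ given $X$. Let

$$U(Y\backslash Z)=\inf\{J(\hat Y|Z):\hat Y\text{ is a copy of }Y\}.\tag{8}$$

This depends only on the laws of $(X,Y)$ and $(X,Z)$. For $n=1$ it is the unique information of [3].

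**Theorem 1.** *For every $n$ and all standard Borel alphabets, the infimum in (8) is attained, and*

$$\sup_\gamma\,[W_\gamma(X|Y)-W_\gamma(X|Z)]=U(Y\backslash Z),\tag{9}$$

*where $\gamma$ ranges over the $n$-period markets. Both sides may be infinite. If the $Y_t$ take values in a finite set $\mathcal Y$, markets with option set $\mathcal Y$ suffice.*

**Proof:** We first assume that $\mathcal Y$ is finite.

Fix a market $\gamma$ and a strategy based on $Y$, with wealth $q(x,y)$. We may regard $q$ itself as a market with option set $\mathcal Y$. By composing strategies, the observer of $Z$ can reproduce in $\gamma$ any wealth available in $q$. Lemma 1 then gives, for every copy $\hat Y$,

$$W_\gamma(X|Z)\ge W_q(X|Z)\ge E\{\log q(X,Y)\}-J(\hat Y|Z).$$

So the left side of (9) is at most $U(Y\backslash Z)$.

For the reverse inequality, let $S\in\mathcal Y^n$ be the output of a test channel $F$. For bounded measurable $V(x,y)$ put

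$$L(F,V)=E\{V(X,Y)\}-E\{V(X,S)\}+J(S|Z).$$

The supremum over $V$ is $J(S|Z)$ if $S$ is a copy of $Y$, and is infinite otherwise. Hence $\min_F\sup_VL=U(Y\backslash Z)$, and this minimum is attained.

Now consider the market $\gamma=e^V$. The observer of $Y$ earns $E\{V(X,Y)\}$ by holding option $Y_t$ in period $t$. By Lemma 1,

$$\min_FL(F,V)=E\{V(X,Y)\}-W_\gamma(X|Z)\le W_\gamma(X|Y)-W_\gamma(X|Z).$$

The minimax theorem completes the proof for finite $\mathcal Y$.

In general, identify the alphabet of each $Y_t$ with a Borel subset of $\{0,1\}^{\mathbb N}$. Let $[Y]_k$ retain the first $k$ bits of every $Y_t$. In a strategy based on $Y$, replace each $B_t(\cdot|s^{t-1},Y^t)$ by its conditional expectation given $[Y^t]_k$. Martingale convergence and the boundedness of $\log\gamma$ show that $W_\gamma(X|[Y]_k)$ increases to $W_\gamma(X|Y)$. The left side of (9) is therefore equal to

$$u=\sup_kU([Y]_k\backslash Z).$$

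For any copy $\hat Y$, the cost $J([\hat Y]_k|Z)$ increases to $J(\hat Y|Z)$, by continuity of conditional mutual information under refinement [18]. Thus $u\le U(Y\backslash Z)$. It remains to find a copy whose cost is at most $u$.

Let $S^{(k)}$ be an optimal copy of $[Y]_k$. Pass to a subsequence along which, for every $j$, the test channel of $[S^{(k)}]_j$ converges weakly to a limit $F_j$. The $F_j$ are almost surely consistent. Kolmogorov's extension theorem yields a transition kernel whose output $\hat Y$ has truncations with test channels $F_j$.

The property of being a copy of $[Y]_j$ is preserved by weak limits, so $\hat Y$ is a copy of $Y$. By lower semicontinuity,

$$J([\hat Y]_j|Z)\le\liminf_kJ([S^{(k)}]_j|Z)\le\liminf_kJ(S^{(k)}|Z)\le u.$$

Letting $j\to\infty$ gives $J(\hat Y|Z)\le u$. ∎

A copy has zero cost exactly when it can be generated causally from $Z$ without access to $X$. So the case $U=0$ is the garbling criterion of Blackwell [4], and for $n>1$ its sequential form, cf. Greenshtein [8].

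For one period and finite alphabets, Makkeh, Theis and Vicente [14] derived a Lagrange dual of the program (8) for computational purposes. Its constraints can be read as polar conditions in the sense of [1]. Bołbotowski and Bouchitté [5] proved a duality of similar shape, with variance in place of entropy, for measures that dominate two given measures in convex order.

### B. Unique, shared and synergistic information

Let $n=1$ and $I(X;Y,Z)<\infty$. In [3] the *shared* information is defined as $I(X;Y)-U(Y\backslash Z)$ and the *synergistic* information as $I(X;Y|Z)-U(Y\backslash Z)$. Substituting (1) into (9) gives

$$\text{shared}=\inf_{\mathcal Q}\,[W_{\mathcal Q}(X;Z)+W_{\mathcal M}(X;Y)],$$

$$\text{synergistic}=I(X;Y,Z)-\sup_{\mathcal Q}\,[W_{\mathcal Q}(X;Y)+W_{\mathcal M}(X;Z)].$$

Here $\mathcal Q$ ranges over the families generated by markets, and $\mathcal M$ is its polar. Give one signal to an agent who selects in $\mathcal Q$ and the other to an agent who selects in $\mathcal M$. The shared information is the total value that they obtain whatever the family. The synergistic information is the part of $I(X;Y,Z)$ that no family lets them reach.

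Theorem 1 also singles out $U$ among competing definitions. Any measure of unique information that depends only on the two pair laws and never exceeds $I(X;Y|Z)$ is at most $U$, by (8). Hence $U$ is the only such measure that bounds the advantage in every market.

### C. From markets to arbitrary decisions

A small advantage in every market means that a short message closes the gap in every decision problem. Suppose an adviser sees $(X,Z)$ and sends a prefix-coded message to the observer of $Z$. The two share a random variable $R$ that is independent of $(X,Z)$.

**Theorem 2.** *Let $n=1$, let the alphabets be finite, and let $u$ be the supremum in (9), expressed in bits. A message of mean length at most $u+\log_2(u+1)+5$ enables the observer of $Z$ to produce a copy of $Y$, and hence to match the observer of $Y$ in every decision problem about $X$. A message that enables this in every market must have mean length at least $u$.*

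**Proof:** Theorem 1 supplies a copy with $I(X;\hat Y|Z)=u$ bits. The conditional strong functional representation lemma of Li and El Gamal [12] represents $\hat Y$ as a function of $(X,Z,R)$, with $R$ independent of $(X,Z)$ and

$$H(\hat Y|Z,R)\le u+\log_2(u+1)+4\quad\text{bits}.$$

Prefix coding costs at most one more bit.

Conversely, Theorem 1 bounds the gain from a message $M$ in any market by $I(X;R,M|Z)$. This is at most $H(M|Z,R)$, which in bits is at most the mean length. ∎

### D. Two illustrations

Let $X$ be a fair bit. Let $Y$ be $X$ flipped with probability $1/4$, and let $Z$ be $X$ erased with probability $3/4$. Then $Z$ is less noisy than $Y$ [16], so $Y$ has no advantage in a horse race on $X$ or on any noisy function of $X$.

Now take two stocks, with $\gamma(x|s)=2$ if $s=x$ and $\gamma(x|s)=1$ otherwise. Holding stock $Y$ earns $\frac34\log2$, whereas $W_\gamma(X|Z)=\frac14\log2+\frac34\log\frac32$. The advantage of $Y$ is thus at least $\frac14\log\frac{32}{27}$.

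No market gives more. Let $\hat Y=X$ when $Z$ is not erased, and flip $X$ with probability $1/3$ when it is. This is a copy of $Y$, and $I(X;\hat Y|Z)=\frac14\log\frac{32}{27}$.

General alphabets are needed for ordinary repeated investment. Let $(X_t,Y_t,Z_t)$ be stationary, let stock $s$ return $\gamma(X_t|s)$ in period $t$, and allow free rebalancing. An investor who knows $(X^{t-1},Y^t)$ has maximum expected growth rate $W_\gamma(X_0|\mathbf Y)$, where $\mathbf Y=(X_{<0},Y_{\le0})$. This is the no-gap property [1, Theorem 11]. Define $\mathbf Z$ in the same way. By Theorem 1 with $n=1$ and outcome $X_0$, the supremum of the advantage in growth rate over these frictionless markets is $U(\mathbf Y\backslash\mathbf Z)$.

## IV. STATIONARY OBSERVERS

From now on all alphabets are finite. An *observer* is a stationary law $\pi$ of a pair of processes $(X_t,Y_t)$, and its *source* is the law of $(X_t)$. The observer is *ergodic* if the pair is. The entropy rate of the pair is denoted by $\bar H(\pi)$.

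We consider markets $\gamma_n$ with outcome $X^n$, and write $W_n(\pi)=W_{\gamma_n}(X^n|Y^n)$. There are two regimes.

- In the *block* regime, all of $Y^n$ is seen before a single investment, and $\gamma_n$ is a one-period market.
- In the *causal* regime, $Y_t$ arrives in period $t$, and $\gamma_n$ is an $n$-period market.

Every statement below holds in either regime unless one is specified.

### A. Information rates

For a law of $(X^n,Y^n,Z^n)$, define

$$D_n=H(X^n|Y^n,Z^n)+\begin{cases}H(Z^n)&\text{(block)},\\ \sum_{t=1}^nH(Z_t|Z^{t-1},Y^{t-1})&\text{(causal)}.\end{cases}$$

In both regimes the cost (5) takes the form

$$J(Y^n|Z^n)=H(X^n,Z^n)-D_n.\tag{10}$$

The functional $D_n$ is nonnegative, continuous and concave in the law. It is subadditive when segments are concatenated, and additive if the segments are independent. For a stationary law $\lambda$ of triples we therefore have

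$$\bar D(\lambda)=\lim_n\frac{D_n(\lambda)}n=\inf_n\frac{D_n(\lambda)}n.\tag{11}$$

Thus $\bar D$ is concave and upper semicontinuous on the compact convex set of stationary laws.

Let $\pi$ and $\pi'$ be observers of the same source. A *joining* is a stationary $\lambda$ whose $(X,Y)$ marginal is $\pi$ and whose $(X,Z)$ marginal is $\pi'$. One joining makes the two signals conditionally independent given the source. The *unique information rate* is

$$\bar U(\pi\backslash\pi')=\min_{\text{joinings}}\lim_n\frac1nJ(Y^n|Z^n)=\bar H(\pi')-\max_{\text{joinings}}\bar D(\lambda).\tag{12}$$

### B. Polar pairs of local functions

A *local function* $f$ is a real function of $\ell$ consecutive letters, for some window length $\ell$. We write $\lambda(f)$ for its mean under a stationary law. We write $\Sigma_nf$ for its sum over all windows that lie inside positions $1,\dots,n$. Under a stationary law,

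$$|E\{\Sigma_nf\}-n\lambda(f)|\le\ell\|f\|_\infty.\tag{13}$$

A local function $a$ of $(x,y)$ defines the markets $\gamma_n=\exp\Sigma_na$, whose options are labeled by the letters $y$. We call these markets *time-invariant with finite memory*.

Let $b$ be a local function of $(x,z)$. The pair $(a,b)$ is *admissible* if

$$\lambda(a)+\lambda(b)+\bar D(\lambda)\le0\quad\text{for every stationary law }\lambda\text{ of triples}.\tag{14}$$

This condition puts $\exp\Sigma_nb$ in the polar of the attainable wealths, up to a factor that does not grow with $n$.

**Lemma 2.** *Let $(a,b)$ be admissible, with common window length $\ell$, and put $C=\ell(\|a\|_\infty+\|b\|_\infty)$. In the market $\exp\Sigma_na$, the wealth $q$ of every strategy based on $z^n$ satisfies*

$$\sum_{x^n,z^n}q(x^n,z^n)\exp\Sigma_nb(x^n,z^n)\le e^C.\tag{15}$$

*If $\pi$ and $\pi'$ are observers with signals in the alphabets of $y$ and $z$ respectively, then*

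$$W_n(\pi)\ge n\pi(a)-C,\qquad W_n(\pi')\le-n[\pi'(b)+\bar H(\pi')]+2C.\tag{16}$$

**Proof:** Let $N$ denote the sum in (15). Give $(X^n,Z^n)$ the law $N^{-1}q\exp\Sigma_nb$, so that

$$\log N=E\{\log q+\Sigma_nb\}+H(X^n,Z^n).$$

Apply Lemma 1 under this law. By (10), the output $Y^n$ of an optimal test channel satisfies

$$\log N\le E\{\Sigma_na+\Sigma_nb\}+D_n.$$

Concatenate independent copies of $(X^n,Y^n,Z^n)$ and shift by a uniform random phase. This gives a stationary law $\lambda$. Fewer than $\ell$ windows per block cross a boundary, so

$$E\{\Sigma_na+\Sigma_nb\}\le n[\lambda(a)+\lambda(b)]+C.$$

Given the phase, a segment of length $m$ consists of independent pieces, at least $m/n-2$ of which are complete blocks. Concavity and additivity give $D_m(\lambda)\ge(m/n-2)D_n$. Hence $D_n\le n\bar D(\lambda)$, and (14) yields $\log N\le C$. This proves (15).

The first bound in (16) follows by holding the options $Y^n$ and using (13). For the second, Jensen's inequality shows that, for any positive function $m$ and any law of $(X^n,Z^n)$,

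$$E\{\log q\}+E\{\log m\}+H(X^n,Z^n)\le\log\sum_{x^n,z^n}q\,m.\tag{17}$$

Take $m=\exp\Sigma_nb$ under $\pi'$. Then use (13), (15) and $H(X^n,Z^n)\ge n\bar H(\pi')$. ∎

Concatenating independent blocks is a standard device in proofs of the variational principle for pressure; for that principle see [23]. The next lemma shows that there are enough admissible pairs.

**Lemma 3.** *Let $\pi,\pi'$ be observers of the same source, let $w$ be real and let $\epsilon>0$. There is an admissible pair with*

$$\pi(a)=w,\qquad \pi'(b)+\bar H(\pi')\ge\bar U(\pi\backslash\pi')-w-\epsilon.$$

**Proof:** Consider

$$\bar D(\lambda)+\lambda(a)-\pi(a)+\lambda(b)-\pi'(b).$$

This is concave and upper semicontinuous in $\lambda$, and affine in the pair $(a,b)$. Its infimum over $(a,b)$ is $\bar D(\lambda)$ if $\lambda$ is a joining, and $-\infty$ otherwise. By the minimax theorem and (12), some pair satisfies

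$$c-\pi(a)-\pi'(b)\le\bar H(\pi')-\bar U(\pi\backslash\pi')+\epsilon,$$

where $c=\max_\lambda[\bar D(\lambda)+\lambda(a)+\lambda(b)]$. Subtract $c$ from $b$ to make the pair admissible. Then move a constant from $b$ to $a$ so that $\pi(a)=w$. ∎

### C. The minimax property for rates

**Theorem 3.** *Let $\pi$ and $\pi'$ be stationary observers of the same source, with finite alphabets. For every sequence of markets,*

$$\limsup_n\frac1n[W_n(\pi)-W_n(\pi')]\le\bar U(\pi\backslash\pi').$$

*For every $\epsilon>0$, there are time-invariant markets with finite memory for which the lower limit is at least $\bar U(\pi\backslash\pi')-\epsilon$.*

**Proof:** The first $n$ letters of a joining provide a copy, so the upper bound follows from Theorem 1. For the lower bound, apply (16) to the pair given by Lemma 3. ∎

The two regimes can differ. Let the $X_t$ be independent fair bits, with $Y_t=X_{t+1}$ and $Z_t=X_t$. Then $\bar U=0$ in the block regime. Both investors know the current outcome, so in the frictionless markets of Section III.D neither has an advantage in rate. In the causal regime $\bar U=\log2$, and this is approached by bets that must be placed one period ahead.

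## V. CONVERSES TO THE BARRON–COVER INEQUALITY

Let $w$ be a real function on a family of observers. We call $w$ *attainable* if a single sequence of markets satisfies $W_n(\pi)/n\to w(\pi)$ for every observer in the family. These markets need not be time-invariant. By Theorem 3, an attainable function obeys

$$w(\pi)-w(\pi')\le\bar U(\pi\backslash\pi')\quad\text{whenever }\pi,\pi'\text{ have the same source}.\tag{18}$$

### A. Ergodic observers

Put $d(\pi,\pi')=\max\{\bar U(\pi\backslash\pi'),\bar U(\pi'\backslash\pi)\}$. A family of observers of one source is *separable* if it has a countable subset that is dense for $d$. Finite and countable families are separable.

**Theorem 4.** *On a separable family of ergodic observers of one source, with finite alphabets, a real function $w$ is attainable if and only if it satisfies (18).*

**Proof:** Assume (18). We begin with finitely many observers $\pi_1,\dots,\pi_k$, whose signals we place in a common alphabet. Write $w_i=w(\pi_i)$ and fix $\epsilon>0$. For each ordered pair $(i,j)$, Lemma 3 and (18) provide an admissible pair with

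$$\pi_i(a_{ij})=w_i,\qquad\pi_j(b_{ij})+\bar H(\pi_j)\ge-w_j-\epsilon.$$

Let $C$ be the largest of the corresponding constants in Lemma 2. Define a market and $k$ measures by

$$\gamma_n=\max_i\min_j\exp\Sigma_na_{ij},\qquad m_{j,n}=\min_i\exp\Sigma_nb_{ij}.$$

By following the signal, observer $i$ obtains a log-wealth of at least $\min_j\Sigma_na_{ij}$. Under $\pi_i$, each average $n^{-1}\Sigma_na_{ij}$ converges to $w_i$ almost surely and boundedly, by the ergodic theorem. Thus $\liminf W_n(\pi_i)/n\ge w_i$.

Now fix $j$. Since $\gamma_n\le\sum_i\exp\Sigma_na_{ij}$, the wealth $q$ of any strategy in $\gamma_n$ is at most the sum of its wealths in these $k$ markets. By (15),

$$\sum q\,m_{j,n}\le ke^C.$$

Under $\pi_j$, the ergodic theorem gives $n^{-1}E\{\log m_{j,n}\}\to\min_i\pi_j(b_{ij})$. Hence (17) implies

$$\limsup_n\frac1nW_n(\pi_j)\le-\min_i\pi_j(b_{ij})-\bar H(\pi_j)\le w_j+\epsilon.$$

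Next let $\pi_1,\pi_2,\dots$ be a dense sequence in the family, with repetitions allowed. Apply the construction to its first $k$ members with $\epsilon=1/k$. There is an increasing sequence $n_k$ such that the $k$th construction satisfies

$$|W_n(\pi_i)/n-w(\pi_i)|\le 2/k\qquad(i\le k,\ n\ge n_k).$$

Use the $k$th construction for $n_k\le n<n_{k+1}$. The resulting markets attain $w$ on the dense sequence.

For any other $\pi$ in the family, Theorem 3 and (18) give

$$\limsup_n|W_n(\pi)/n-w(\pi)|\le2\,d(\pi,\pi_i)$$

for every $i$. The right side can be made arbitrarily small. ∎

For $k$ ergodic observers, the attainable rate vectors therefore form the polyhedron

$$\{w\in\mathbb R^k:\ w_i-w_j\le\bar U(\pi_i\backslash\pi_j)\text{ for all }i,j\}.$$

No additional quantity involving three or more observers is needed. This remains true when the list includes coalitions that pool jointly ergodic signals.

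### B. Memoryless observers

Fix a random variable $X$ with finitely many values. Each finite-valued $Y$ that is jointly distributed with $X$ defines a *memoryless* observer, namely a sequence of independent copies of $(X,Y)$. A function of such observers is a function of the law of $(X,Y)$, and we write it as $w(Y)$.

**Theorem 5.** *A real function $w$ on all memoryless observers of $X$ is attainable if and only if*

$$0\le w(Y)-w(Z)\le I(X;Y)-I(X;Z)\quad\text{whenever }Z\text{ is a function of }Y.\tag{19}$$

*In particular, suppose $I(X;Y)=w(Y)+\tilde w(Y)$ for all $Y$, where both terms are nonnegative and neither increases when $Y$ is replaced by a function of $Y$. Then there are convex families $\mathcal Q_n$ of functions of $x^n$, with polars $\mathcal M_n$, such that for every $Y$,*

$$\frac1nW_{\mathcal Q_n}(X^n;Y^n)\to w(Y),\qquad\frac1nW_{\mathcal M_n}(X^n;Y^n)\to\tilde w(Y).$$

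**Proof:** We first show that $\bar U$ equals the one-period unique information $U$. In any joining of two memoryless observers,

$$J(Y^n|Z^n)\ge I(X^n;Y^n|Z^n)\ge n[H(X_1|Z_1)-H(X_1|Y_1,Z_1)]\ge nU(Y\backslash Z).$$

Independent repetitions of an optimal one-period copy give equality throughout.

Condition (18) now implies (19). Conversely, (19) implies that in every coupling of $Y$ and $Z$ with $X$,

$$w(Y)\le w(Y,Z)\le w(Z)+I(X;Y|Z).$$

Minimizing over couplings gives (18).

The channels with rational transition probabilities are dense for $d$. Indeed, nearby channels on a common alphabet have outputs $Y,Y'$ that can be coupled to agree with probability close to one. Fano's inequality then makes $H(Y|Y')$ and $H(Y'|Y)$ small. So Theorem 4 applies.

For the last assertion, note that $w$ satisfies (19) and vanishes when $Y$ is constant. Let $\mathcal Q_n$ be generated by block markets that attain $w$. This gives the first limit, and the second follows from (1). ∎

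The passage to long blocks is essential. Reveal $Y$ with probability $\theta$ and erase it otherwise. In a one-period market on $X$, its value is then multiplied by $\theta$. The function $w(Y)=\min\{I(X;Y),c\}$, with $0<c<H(X)$, lacks this property, yet it satisfies (19).

### C. All stationary observers at once

Finally we drop ergodicity and separability, and let the source vary over all stationary laws on a fixed finite alphabet. Let $\mathcal P_r$ be the compact convex set of observers with signals in $\{1,\dots,r\}$. These sets increase with $r$.

A function is of *Baire class one* if it is a pointwise limit of continuous functions. We use two standard facts.

- A real affine function of Baire class one on a compact convex set is the pointwise limit of a uniformly bounded sequence of continuous affine functions. This is Mokobodzki's theorem [13, Chapter 4]. On $\mathcal P_r$ the approximants may be taken of the form $\pi\mapsto\pi(a)$ with $a$ local, since these are uniformly dense among the continuous affine functions.
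- If a uniformly bounded sequence of continuous functions on a compact space tends to zero pointwise, then every tail has convex combinations of arbitrarily small supremum norm. This is Mazur's theorem, since the sequence tends to zero weakly.

**Theorem 6.** *A real function $w$ on $\bigcup_r\mathcal P_r$ is attainable if and only if it satisfies (18) and is affine and of Baire class one on each $\mathcal P_r$.*

**Proof:** Suppose $w$ is attainable. We already know (18). Each $W_n$ is a supremum of linear functions of the law of $(X^n,Y^n)$ with uniformly bounded coefficients. So $W_n$ is continuous and convex on $\mathcal P_r$. An equal mixture of the optimal strategies for $\pi$ and $\pi'$ shows that

$$W_n(\theta\pi+(1-\theta)\pi')\ge\theta W_n(\pi)+(1-\theta)W_n(\pi')-\log2.$$

Hence the limit $w$ is affine and of Baire class one.

Conversely, assume the three conditions and put $v=-w-\bar H$. The entropy rate is affine and of Baire class one, so $v$ is too. By (12) and (18), every stationary law of triples satisfies

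$$w(\lambda_{XY})+v(\lambda_{XZ})+\bar D(\lambda)\le0.\tag{20}$$

For each $r$, choose local functions $a^r_j,b^r_j$ such that $\pi(a^r_j)\to w(\pi)$ and $\pi(b^r_j)\to v(\pi)$ as $j\to\infty$, pointwise and boundedly on $\mathcal P_r$.

Fix $R$ and consider the following finitely many sequences, indexed by $j$:

$$\pi(a^R_j)-\pi(a^r_j),\qquad\pi(b^R_j)-\pi(b^r_j)\qquad(\pi\in\mathcal P_r,\ r\le R),$$

$$\big[\lambda(a^R_j)+\lambda(b^R_j)+D_j(\lambda)/j\big]^+.$$

In the last one, $\lambda$ ranges over stationary triples with both signals in $\{1,\dots,R\}$. All these functions are continuous and uniformly bounded. They tend to zero pointwise, the last by (11) and (20).

Apply Mazur's theorem on the disjoint union of their domains. We obtain finitely many convex weights $\theta_j$, supported on $j\ge R$, for which all the weighted averages have supremum norm at most $1/R$. After enlarging the windows to a common length, set

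$$a_R=\sum_j\theta_ja^R_j,\qquad b_R=\sum_j\theta_jb^R_j-\frac1R.$$

Since $\bar D\le D_j/j$ for every $j$, the pair $(a_R,b_R)$ is admissible.

Let $\pi\in\mathcal P_r$ and $R\ge r$. Then $\pi(a_R)$ lies within $1/R$ of a convex combination of the numbers $\pi(a^r_j)$ with $j\ge R$. Therefore $\pi(a_R)\to w(\pi)$ as $R\to\infty$. In the same way, $\pi(b_R)\to v(\pi)$.

Let $C_R$ be the constant of Lemma 2 for $(a_R,b_R)$. Choose $R=R(n)\to\infty$ so slowly that $C_{R(n)}/n\to0$, and use the market $\exp\Sigma_na_R$ at horizon $n$. For any fixed $\pi$ and all large $n$, (16) gives

$$\pi(a_R)-\frac{C_R}n\le\frac{W_n(\pi)}n\le-\pi(b_R)-\bar H(\pi)+\frac{2C_R}n.$$

Both bounds converge to $w(\pi)$. ∎

In the block regime, (18) is equivalent to (19) with mutual information rates, for signals $Z_t$ that are a fixed function of $Y_t$. This follows by pooling two signals, as in the proof of Theorem 5. So an affine functional of Baire class one is a limiting growth rate in the block regime exactly when it obeys the Barron–Cover inequality.
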